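\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\partial_{\boldsymbol{n}}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fin}{\hfill$\square$}

\title{Generic approximate controllability of the cell density in
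chemotaxis-consumption models by one spatially uniform control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the following chemotaxis-consumption model in a smooth bounded domain
$\Omega\subset\R^N$, $N\ge2$:
\[
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad
\partial_t v-\Delta v=-u^sv+f(t)\,v,
\]
with $s\ge1$, no-flux boundary conditions and nonnegative initial data, neither
of which vanishes identically. The bilinear control $f$ is a single real function
of time, unrestricted in sign and size, and it acts equally at all points of
$\Omega$. First, we prove that in a generic domain, from every initial state that
is not spatially homogeneous, the cell density $u$ can be brought uniformly close
to any continuous nonnegative function with the same mass, in every sufficiently
large time. Then we show that in an arbitrary smooth bounded domain the same holds
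for a residual set of initial states. Finally, any positive time suffices if the
initial state is a sufficiently small nonzero perturbation of a positive
homogeneous state in a fixed mean-free direction, provided that the domain or the
direction is generic. The proofs use parametric resonance and the quadratic
interaction of modes to imprint a faint profile on the chemical $v$. This profile
is then amplified and transports the cells.
\end{abstract}

\noindent\textbf{Key words.} chemotaxis, consumption, bilinear control,
approximate controllability, scalar input, parametric resonance.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93C20, 35K51, 35Q92, 92C17.

\section{Introduction}

Many bacteria swim towards higher concentrations of a substance, such as oxygen
or a nutrient, which they also consume. Continuum descriptions of this behavior go
back to Keller and Segel \cite{KS}. The substance is usually easier to manipulate
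than the cells. It is therefore natural to try to direct the population by acting
on the substance alone, and to ask how much freedom of action this requires.

Let $\Omega\subset\R^N$ be a bounded domain with boundary $\Gamma$. We write
$u=u(t,x)$ for the cell density and $v=v(t,x)$ for the chemical concentration.
Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GC} studied the controlled model
\begin{equation}\label{eq:general}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad
\partial_t v-\Delta v=-u^sv+f(t,x)\,v\,1_{\Omega_c},\\[2pt]
\dn u|_\Gamma=\dn v|_\Gamma=0,\qquad u(0)=u^0,\quad v(0)=v^0,
\end{array}\right.
\end{equation}
where $s\ge1$, $\Omega_c\subset\Omega$, and $f$ ranges over a closed convex set
$\mathcal F$ of controls. Here we take $\Omega_c=\Omega$ and remove all spatial
dependence from the control:
\begin{equation}\label{eq:P}
\left\{\begin{array}{l}
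\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad
\partial_t v-\Delta v=-u^sv+f(t)\,v,\\[2pt]
\dn u|_\Gamma=\dn v|_\Gamma=0,\qquad u(0)=u^0,\quad v(0)=v^0.
\end{array}\right.
\end{equation}
The only available action is thus to make the chemical grow or decay at one and the
same relative rate everywhere.

Without control, the model erases spatial structure. For $s=1$ and convex
three-dimensional domains, Tao and Winkler \cite{TW} constructed weak solutions that
eventually become smooth and converge to a homogeneous state. The existence theory
was extended to $s\ge1$ and to nonconvex domains in \cite{CG1}. For $s=1$, global
classical solvability in every dimension has recently been obtained by Shi, Wang and
Yang \cite{SWY}. We will not need these results, since the solutions that we use are
constructed together with the controls.

Optimal control problems for \eqref{eq:general} in three dimensions are treated in
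\cite{CG2} for weak solutions and in \cite{GC} for strong solutions. The latter paper
proves a regularity criterion and, assuming that some control admits a strong
solution, obtains optimal controls and first order optimality conditions for a cost
that measures the distance to desired states. An optimal control problem in which
the control is the chemotactic sensitivity is considered in \cite{Sim}. Results of
this type describe the best control. They leave open how close to a desired density
the cells can actually be brought, and how this depends on $\mathcal F$.

This is a question of controllability. Local exact controllability of several
chemotaxis systems has been proved by Carleman estimates \cite{CSG1,CSG2,GZ,TZ}. Tao
and Yang \cite{TY} proved small-time global exact controllability to positive
trajectories for a chemotaxis-fluid system with consumption, using boundary controls
on the cells, the chemical and the fluid. In these works the controls may be chosen
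freely as functions of time and position in the control region. For scalar nonlinear
heat equations on the $N$-dimensional torus, Duca, Pozzoli and Urbani \cite{DPU}
obtained small-time global approximate controllability between states of the same
sign with $2N+1$ scalar bilinear controls. Their controls multiply trigonometric
profiles, and the saturation method of Agrachev and Sarychev \cite{AS} generates all
other modes from these profiles. One scalar control with a suitable nonconstant
profile can approximately control a linear Schr\"odinger equation \cite{CMSB}. For a
constant profile, the closest result that we know is that of Ball, Marsden and
Slemrod \cite{BMS}: the one-dimensional linear wave equation with a potential
depending only on time is approximately controllable from states in which every mode
is already active.

The aim of this paper is to show that, for generic domains or generic data, the one
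scalar control in \eqref{eq:P} is enough to produce approximately any distribution of
the cells. To our knowledge, no controllability result with a spatially uniform input
was previously available for a chemotaxis system.

\subsection{Main contributions of the paper}

Our standing hypotheses are
\begin{equation}\label{eq:hyp}
\begin{array}{c}
\Omega\subset\R^N,\ N\ge2,\ \mbox{is a bounded connected open set with boundary }
\Gamma\mbox{ of class }C^\infty,\\
s\ge1,\quad N<p<\infty\quad\mbox{and}\quad m>0\quad\mbox{are fixed.}
\end{array}
\end{equation}
We write $\av g$ for the mean value of $g$ over $\Omega$. Since $\av{u(t)}$ is
conserved, we use the following sets of initial data and of targets:
\begin{align*}
\cD_m&=\{(u^0,v^0)\in C(\Ob)\times W^{1,p}(\Omega):\ u^0,v^0\ge0,\ \av{u^0}=m,\ v^0\not\equiv0\},\\
\cU_m&=\{u_d\in C(\Ob):\ u_d\ge0,\ \av{u_d}=m\}.
\end{align*}
The set $\cD_m$ is a Baire space. As usual, a subset of a Baire space is called
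residual if it contains a countable intersection of open dense sets. Let
$X_q(t_0,T)$ be the space of functions in $L^q(t_0,T;W^{2,q}(\Omega))$ whose time
derivative lies in $L^q((t_0,T)\times\Omega)$.

\begin{definition}[\textbf{Solutions and steering}]
Let $f\in C([0,T])$. A solution of \eqref{eq:P} is a pair of nonnegative functions
$(u,v)\in C([0,T];C(\Ob)\times W^{1,p}(\Omega))$ which belong to $X_q(t_0,T)$ for all
$t_0\in(0,T)$ and $q<\infty$, and which satisfy \eqref{eq:P} almost everywhere. We say
that $(u^0,v^0)$ \emph{can be steered to $u_d$ in time $T$ with error $\eps$} if, for
some $f\in C([0,T])$, problem \eqref{eq:P} has a solution with
$\|u(T)-u_d\|_{L^\infty(\Omega)}<\eps$. \fin
\end{definition}

For a given $f$ there is at most one solution, by the fixed point argument of
Lemma~\ref{lem:flow} below. Let $0<\lambda_1\le\lambda_2\le\dots$ be the positive
eigenvalues of $-\Delta$ with Neumann boundary conditions, and let $e_1,e_2,\dots$ be
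corresponding real orthonormal eigenfunctions.

\begin{definition}[\textbf{Irreducible domain}]\label{def:irr}
A set $I\subset\{1,2,\dots\}$ is \emph{stable} if $i,j\in I$, $l\ge1$ and
$\int_\Omega e_ie_je_l\,dx\ne0$ imply $l\in I$. The domain $\Omega$ is
\emph{irreducible} if all the eigenvalues $\lambda_k$ are simple and the only
nonempty stable set is $\{1,2,\dots\}$. \fin
\end{definition}

Our first result requires no smallness of the data or of the target.

\begin{theorem}[\textbf{Global approximate controllability}]\label{thm:main}
Assume \eqref{eq:hyp} and let $\Omega$ be irreducible. Let $(u^0,v^0)\in\cD_m$, with
$u^0$ and $v^0$ not both constant. Then for all $u_d\in\cU_m$ and $\eps>0$ there is
$T_0>0$ such that, for every $T\ge T_0$, the data $(u^0,v^0)$ can be steered to $u_d$
in time $T$ with error $\eps$.
\end{theorem}

The second result says that the hypothesis on the domain is generic. Let
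$\mathcal E(\Omega)$ be the Baire space of smooth embeddings of $\Ob$ into $\R^N$,
with the $C^\infty$ topology.

\begin{theorem}[\textbf{Generic domains are irreducible}]\label{thm:generic}
Assume \eqref{eq:hyp}. The set of $\Theta\in\mathcal E(\Omega)$ such that
$\Theta(\Omega)$ is irreducible is residual in $\mathcal E(\Omega)$.
\end{theorem}

\begin{remark}
The hypothesis on the data in Theorem~\ref{thm:main} is necessary, because
homogeneous states remain homogeneous under every control $f(t)$. Some hypothesis on
the domain is also necessary: an isometry that preserves $\Omega$ and the data also
preserves the solution. Among domains with simple eigenvalues, irreducibility is in
fact equivalent to the conclusion of the theorem (Remark~\ref{rem:nec}). \fin
\end{remark}

The third result covers all domains, including balls, whose eigenvalues have high
multiplicity.

\begin{theorem}[\textbf{Arbitrary domains}]\label{thm:any}
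Assume \eqref{eq:hyp}. There is a residual set $\mathcal G\subset\cD_m$ such that the
conclusion of Theorem~\ref{thm:main} holds for every $(u^0,v^0)\in\mathcal G$.
\end{theorem}

In both theorems the long time is spent in approaching a homogeneous state. The
formation of the pattern can be as fast as one wishes.

\begin{theorem}[\textbf{Short time}]\label{thm:short}
Assume \eqref{eq:hyp}, and let $\X$ be the space of pairs in
$C(\Ob)\times W^{1,p}(\Omega)$ whose components have mean zero. There is a residual
set $\X_0\subset\X$, equal to $\X\setminus\{0\}$ if $\Omega$ is irreducible, with the
following property. For all $(\xi_1,\xi_2)\in\X_0$, $u_d\in\cU_m$ and $c,T,\eps>0$
there is $\delta_0>0$ such that, for $0<\delta<\delta_0$, the data
$(m+\delta\xi_1,\,c+\delta\xi_2)$ can be steered to $u_d$ in time $T$ with error $\eps$.
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, we can apply it successively to a
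dense sequence of nonconstant targets. This gives one piecewise continuous control on
$(0,\infty)$ for which $\{u(t):t>0\}$ is dense in $\cU_m$. \fin
\end{remark}

\begin{remark}
Consider the setting of \cite{GC} with $N=3$, $5/2<q<3$, data in
$W^{2-2/q,q}(\Omega)$, $\Omega_c=\Omega$, and $\mathcal F$ the subspace of controls
independent of $x$. These data lie in $W^{1,p}(\Omega)$ with $p=3q/(5-q)>3$. Our
solutions are bounded, so they are strong solutions by the regularity criterion of
\cite{GC}. Hence, under the hypotheses of Theorem~\ref{thm:main} or
Theorem~\ref{thm:any}, the infimum of $\|u(T)-u_d\|_{L^\infty}$ over the admissible set
of \cite{GC} tends to zero as $T\to\infty$, for every $u_d\in\cU_m$. \fin
\end{remark}

\begin{remark}
The results are approximate and concern only the cell density. The controls may
change sign, and we give no bound on their size. The numbers $T_0$ and $\delta_0$
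depend on the target and on $\eps$. We do not know whether $T_0$ can be chosen
independently of them, or whether a scalar control $f(t)1_{\Omega_c}$ with
$\Omega_c\neq\Omega$ would suffice. \fin
\end{remark}

The mechanism is the following. A uniform control sets the mean level of $v$, and
this level acts as a time-dependent chemotactic sensitivity. Near a homogeneous state
each eigenspace of the Laplacian then behaves as an oscillator, and the control
modulates all the frequencies by a common factor. Resonant modulation acts on finitely
many eigenspaces independently. This step uses the averaging idea known from quantum
and ensemble control \cite{Ch,LK}. Modes that are absent from the data are created by
the quadratic terms. This is a saturation argument in the spirit of \cite{AS}, with
the difference that it has to start from the modes of the state, since the control
has none. We obtain a chemical profile of any prescribed shape and of very small
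amplitude. A sudden increase of the level of $v$ then transports the cells along the
gradient of this profile. Fast transport along gradient fields also appears, for
Schr\"odinger equations, in \cite{BP}.

Section~\ref{sec:prelim} contains the notation and a reformulation of \eqref{eq:P}.
Section~\ref{sec:transport} deals with the transport of the cells. In
Section~\ref{sec:modes} we generate the modes and prove Theorem~\ref{thm:short}.
Theorems~\ref{thm:main} and \ref{thm:any} are proved in Section~\ref{sec:long}, and
Theorem~\ref{thm:generic} in Section~\ref{sec:generic}. The controllability of the
linear oscillators is established in the Appendix.

\section{Notation and preliminary results}\label{sec:prelim}

We omit $\Omega$ from the notation for function spaces. Let $\Sigma$ be the set of
positive Neumann eigenvalues. For $\lambda\in\Sigma$, let $E_\lambda$ be the
eigenspace and $P_\lambda$ the orthogonal projection onto it. The letters
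$\lambda,\mu,\nu,\gamma,\Lambda,\Lambda'$ always denote elements of $\Sigma$. We put
\[
V_\Lambda=\bigoplus_{\lambda\le\Lambda}E_\lambda,\qquad
\Pi_\Lambda=\sum_{\lambda\le\Lambda}P_\lambda,\qquad V=\bigcup_\Lambda V_\Lambda .
\]
By elliptic regularity and Weyl's law, $\sum_\lambda\lambda\, e^{-\lambda t}
\|P_\lambda\|_{L^2\to C^k}<\infty$ for all $t>0$ and all $k$. If $\varphi_1\in E_\lambda$ and
$\varphi_2\in E_\mu$, then $\varphi_1\varphi_2$ satisfies the Neumann condition and
$2\nabla\cdot(\varphi_1\nabla\varphi_2)=\Delta(\varphi_1\varphi_2)+(\lambda-\mu)\varphi_1\varphi_2$.
Hence
\begin{equation}\label{eq:product}
-P_\nu\nabla\cdot(\varphi_1\nabla\varphi_2)=\frac{\nu+\mu-\lambda}{2}\,P_\nu(\varphi_1\varphi_2).
\end{equation}

We use the following standard facts on the Neumann heat semigroup; see
\cite{Am,PrS,Wi}. For $1<q<\infty$ it is analytic and has maximal $L^q$ regularity in
$L^q$. The same is true in $W^{1,q}$ and in $(W^{1,q'})'$, which are isomorphic to $L^q$
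through $(1-\Delta)^{\pm1/2}$. The domain of its generator in $W^{1,p}$ is
$\{g\in W^{3,p}:\dn g=0\}$. For $0<t\le1$, $k\in\{0,1\}$ and
$\varkappa=\frac12+\frac N{2p}<1$,
\begin{equation}\label{eq:heat}
\begin{gathered}
\|e^{t\Delta}\nabla\cdot g\|_{L^\infty}\le Ct^{-\varkappa}\|g\|_{L^p},\qquad
\|e^{t\Delta}g\|_{C^2}\le Ct^{-\varkappa}\|g\|_{W^{1,p}},\\
\|e^{t\Delta}g\|_{W^{k+1,p}}\le Ct^{-1/2}\|g\|_{W^{k,p}} .
\end{gathered}
\end{equation}

\subsection{The reduced problem}

We separate the level of the chemical from its shape. Set $m_*=sm^s$ and write
\begin{equation}\label{eq:change}
u=m(1+a),\qquad v=\av v\,(1+m_*b),\qquad \chi=m_*\av v .
\end{equation}
Then $w=(a,b)$ belongs to the space $\X$ of Theorem~\ref{thm:short}. We call $w$ the
\emph{state} of $(u,v)$. Problem \eqref{eq:P} becomes
\begin{equation}\label{eq:R}
\partial_ta-\Delta a=-\chi(t)\,\nabla\cdot\big((1+a)\nabla b\big),\qquad
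\partial_tb-\Delta b=G(a,b),\qquad \dn a=\dn b=0,
\end{equation}
where
\[
G(a,b)=-\frac1s\Big(|1+a|^s-\big\langle|1+a|^s(1+m_*b)\big\rangle\Big)(1+m_*b),
\]
together with the relation
\begin{equation}\label{eq:f}
f=\chi'/\chi+\av{u^s(1+m_*b)} .
\end{equation}
We therefore regard $\chi$ as the control. A \emph{schedule of duration $T$} is a
nonnegative function $\chi\in L^\infty(0,T)$. We denote by $\Phi_\chi(w)$ the value at
time $T$ of the solution of \eqref{eq:R} that starts at $w$, when it exists. For the
zero schedule of duration $t$ we write $S_t$. Note that $\Phi_\chi(0)=0$. A state is
\emph{admissible} if $1+a\ge0$ and $1+m_*b\ge0$. We also use the space
\[
\Y=\{(a,b)\in\X:\ a\in W^{1,p},\ b\in W^{3,p},\ \dn b=0\},
\]
which is compactly embedded in $\X$.

\begin{lemma}\label{lem:flow}
Let $T>0$ and $2p/(p-N)<r<\infty$.
\begin{enumerate}
\item The set of $(w,\chi)\in\X\times L^r(0,T)$ for which \eqref{eq:R} has a mild
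solution in $C([0,T];\X)$ is open. The solution is unique, depends continuously on
$(w,\chi)$, and can be continued as long as it stays bounded in $\X$. If $\chi$ is
bounded, then $a,b\in X_q(t_0,T)$ for all $t_0>0$ and $q<\infty$, and admissibility is
preserved.
\item Near any $(w,\chi)\in\X\times L^\infty(0,T)$ whose solution satisfies $1+a>0$ on
$[0,T]\times\Ob$, the solution is a $C^\infty$ function of $(w,\chi)$ with values in
$C([0,T];\X)$, and $\Phi_\chi(w)$ is a $C^\infty$ function with values in $\Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $(a,b)\mapsto(1+a)\nabla b\in L^p$ and $(a,b)\mapsto G(a,b)\in C(\Ob)$ are
Lipschitz on bounded subsets of $\X$, they are smooth where $1+a>0$, and
$\av{G(a,b)}=0$. Moreover $t^{-\varkappa}\in L^{r'}(0,1)$. By \eqref{eq:heat}, the
contraction principle with parameters applies to Duhamel's formula on short time
intervals. This gives the assertions on existence, uniqueness and dependence in
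$C([0,T];\X)$.

Let $\chi$ be bounded and $q$ large. We bootstrap, using cutoff functions that vanish
near $t=0$. Since $G$ is bounded, $b\in X_q$, and so $\nabla b$ is bounded. Maximal
regularity in $(W^{1,q'})'$ gives $a\in L^q(W^{1,q})$. The right hand side of the
$a$-equation is then in $L^q$, and $a\in X_q$. If $1+a>0$, it follows that $G(a,b)$ is
H\"older continuous in time with values in $W^{1,p}$. Analyticity of the semigroup in
$W^{1,p}$ then gives $b(T)\in W^{3,p}$. In this case each step is the composition of a
smooth superposition operator with a bounded linear solution operator, which proves
the smoothness with values in $\Y$. Finally, $1+a$ and $1+m_*b$ solve linear homogeneous
parabolic equations, so their signs are preserved.
\end{proof}

Given $T$, $u_d$ and $\eps$, we say that a state $w$ is \emph{$(T,u_d,\eps)$-good} if
some schedule of duration $T$ takes it to a state $(a,b)$ with
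$\|m(1+a)-u_d\|_{L^\infty}<\eps$.

\begin{lemma}\label{lem:good}
If the state of $(u^0,v^0)\in\cD_m$ is $(T,u_d,\eps)$-good, then $(u^0,v^0)$ can be
steered to $u_d$ in time $T$ with error $\eps$.
\end{lemma}

\begin{proof}
The smooth positive functions with $\chi(0)=m_*\av{v^0}$ are dense among the schedules
for the $L^r$ norm. By Lemma~\ref{lem:flow}, we may take the schedule of this form.
Then \eqref{eq:change} defines a solution of \eqref{eq:P} with the continuous control
\eqref{eq:f}.
\end{proof}

\begin{lemma}\label{lem:free}
If $w$ is admissible, then $S_tw$ exists for all $t>0$, and $S_tw\to0$ in $\X$ as
$t\to\infty$.
\end{lemma}

\begin{proof}
For $\chi=0$ we have $a(t)=e^{t\Delta}a(0)$ and $1+m_*b=Z/\av Z$, where
\begin{equation}\label{eq:Z}
\partial_tZ-\Delta Z=(m^s-u^s)Z,\qquad\dn Z=0,\qquad Z(0)=1+m_*b(0).
\end{equation}
The potential satisfies $\|m^s-u^s(t)\|_{L^\infty}\le Ce^{-\lambda_1t}$. Hence
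$0\le Z\le C$ and $\av Z\ge1/C$, and Duhamel's formula gives $\|\nabla Z(t)\|_{L^p}\to0$.
\end{proof}

\subsection{The linearized problem}

Up to terms that are constant in space and terms of order three,
\begin{equation}\label{eq:Gexp}
G(a,b)=-a-\frac{s-1}{2}\,a^2-m_*ab+\dots
\end{equation}
and the constant terms are of order two. Hence, for a schedule of duration $T$, the
derivative $\Phi_\chi'(0)$ acts on $E_\lambda\times E_\lambda$ as the matrix
$e^{-\lambda T}M_\chi(\lambda)$. Here $M_\chi(\lambda)\in SL_2(\R)$ is the fundamental
matrix at time $T$ of
\begin{equation}\label{eq:osc}
\alpha'=\lambda\chi\beta,\qquad\beta'=-\alpha .
\end{equation}
For $\tau>0$, the \emph{rescaled schedule} $\chi^\tau(t)=\tau^{-2}\chi(t/\tau)$ has duration
$\tau T$, and
\begin{equation}\label{eq:rescale}
M_{\chi^\tau}(\lambda)=\operatorname{diag}(1,\tau)\,M_\chi(\lambda)\,\operatorname{diag}(1,\tau^{-1}).
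\end{equation}
In particular, rescaling does not change diagonal matrices. The next lemma is proved
in Appendix~\ref{app}.

\begin{lemma}\label{lem:linear}
Let $\Lambda\in\Sigma$, and let $M_\lambda\in SL_2(\R)$ be given for $\lambda\le\Lambda$. There is
a positive schedule $\chi$ such that $M_\chi(\lambda)=M_\lambda$ for all $\lambda\le\Lambda$ and
such that, for all $\lambda>\Lambda$, the matrix $M_\chi(\lambda)$ has norm at most $2$ with
respect to the norm $(\alpha^2+\lambda\beta^2)^{1/2}$ of $\R^2$.
\end{lemma}

\section{Fast transport of the cells}\label{sec:transport}

Let $\phi\in C^2(\Ob)$ with $\dn\phi=0$, and let $\Xi_\sigma$ be the flow of $\nabla\phi$ on
$\Ob$. For $a\in C(\Ob)$ we define $\mathcal T_\phi a$ by
\[
1+\mathcal T_\phi a=(1+a\circ\Xi_{-1})\,\exp\Big(-\int_0^1(\Delta\phi)\circ\Xi_{-\sigma}\,d\sigma\Big).
\]
This is the value at $\sigma=1$ of the solution of
$\partial_\sigma\rho+\nabla\cdot(\rho\nabla\phi)=0$ with $\rho(0)=1+a$. It depends continuously, in
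$C(\Ob)$, on $(a,\phi)\in C(\Ob)\times C^2(\Ob)$. We write $A(\phi)=\mathcal T_\phi0$. Then
$A(\theta\phi)/\theta\to-\Delta\phi$ uniformly as $\theta\to0$. On each $V_\Lambda$ the map $A$ is
smooth, and
\begin{equation}\label{eq:Aexp}
A(\phi)=-\Delta\phi+\tfrac12\nabla\cdot(\Delta\phi\,\nabla\phi)+O(|\phi|^3).
\end{equation}

\begin{lemma}\label{lem:transport}
Let $(a_0,b_0)\in\Y$ with $1+a_0>0$ on $\Ob$, and let $\theta>0$. Let $\chi_\tau$ be the
constant schedule $\theta/\tau$ of duration $\tau$. Then $\Phi_{\chi_\tau}(a_0,b_0)$ exists for
small $\tau$, and it converges in $\X$ to $(\mathcal T_{\theta b_0}a_0,\,b_0)$ as $\tau\to0$.
\end{lemma}

\begin{proof}
With $\rho=1+a$ and $\sigma=t/\tau$, the equations are
\[
\partial_\sigma\rho-\tau\Delta\rho=-\theta\,\nabla\cdot(\rho\nabla b),\qquad
\partial_\sigma b-\tau\Delta b=\tau\,G(a,b).
\]
By \eqref{eq:heat}, the fixed point argument of Lemma~\ref{lem:flow} also works in
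$W^{1,p}\times\{b\in W^{2,p}:\dn b=0\}$. Thus $\rho$ is continuous in $W^{1,p}$ up to
$\sigma=0$ and, by Duhamel's formula, $b$ is continuous in $C^2$. The solution is smooth
for $\sigma>0$ as long as $\rho>0$. Let $[0,\sigma_*)$ be the largest subinterval of $[0,2)$
on which the solution exists and $\|b-b_0\|_{C^2}<1$. All the estimates below hold on
this interval, with constants independent of $\tau\le1/2$.

The maximum principle gives $1/C\le\rho\le C$. Hence
$\|G\|_{W^{1,p}}^p\le C(1+y)$, where $y(\sigma)=\int_\Omega|\nabla\rho|^p\,dx$. We apply maximal
$L^p$ regularity in $W^{1,p}$ to the $b$-equation in the original time variable, use
that $\|\Delta e^{t\Delta}b_0\|_{W^{1,p}}\le C$, and divide by $\tau$. This yields
\begin{equation}\label{eq:maxreg}
\int_0^\sigma\|\nabla\Delta b\|_{L^p}^p\,d\sigma'\le C+C\int_0^\sigma y\,d\sigma' .
\end{equation}

Next we take the gradient of the $\rho$-equation and test it by
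$|\nabla\rho|^{p-2}\nabla\rho$. The Neumann condition implies
$\dn|\nabla\rho|^2\le C|\nabla\rho|^2$ on $\Gamma$. By the trace inequality for
$|\nabla\rho|^{p/2}$, the diffusion term satisfies
\[
\int_\Omega|\nabla\rho|^{p-2}\nabla\rho\cdot\nabla\Delta\rho
\le C\int_\Gamma|\nabla\rho|^p-\int_\Omega|\nabla\rho|^{p-2}|D^2\rho|^2\le Cy .
\]
For the transport term we write
\[
\nabla\big(\nabla\cdot(\rho\nabla b)\big)=D^2\rho\,\nabla b+D^2b\,\nabla\rho+\Delta b\,\nabla\rho+\rho\,\nabla\Delta b .
\]
Since $\dn b=0$, the first summand, tested by $|\nabla\rho|^{p-2}\nabla\rho$, gives
$-\frac1p\int_\Omega|\nabla\rho|^p\Delta b$. We conclude that
$y'\le Cy+C\|\nabla\Delta b\|_{L^p}^p$. By \eqref{eq:maxreg} and Gronwall's lemma, $y\le C$.

Now $G$ is bounded in $W^{1,p}$, and \eqref{eq:heat} gives
\[
\|b(\sigma)-b_0\|_{C^2}\le\|e^{\tau\sigma\Delta}b_0-b_0\|_{C^2}+C\tau^{1-\varkappa}.
\]
The right hand side tends to zero with $\tau$, uniformly in $\sigma\le2$. Hence
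$\sigma_*=2$ for small $\tau$. Moreover, $\rho$ is bounded in $L^\infty(0,1;W^{1,p})$ and
$\partial_\sigma\rho$ is bounded in $L^\infty(0,1;(W^{1,p'})')$, so the functions $\rho$ form a
relatively compact subset of $C([0,1]\times\Ob)$. Every limit point solves
$\partial_\sigma\rho+\theta\nabla\cdot(\rho\nabla b_0)=0$ with $\rho(0)=1+a_0$. This problem has only
one solution, because $\nabla b_0$ is of class $C^1$ and tangent to $\Gamma$.
\end{proof}

One transport step from the uniform density, followed by a short diffusion, is enough
to approximate any target.

\begin{lemma}\label{lem:density}
Let $u_d\in\cU_m$ and $T,\eps>0$. There are $\psi\in V$ and $t\in(0,T)$ such that
\[
\big\|m\,e^{t\Delta}(1+A(\psi))-u_d\big\|_{L^\infty}<\eps .
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,T)$ with $\|e^{t\Delta}u_d-u_d\|_{L^\infty}<\eps$. The operator $e^{t\Delta}$ maps
weakly-$*$ convergent sequences of measures on $\Ob$ to uniformly convergent
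sequences. If $\phi\in C_c^\infty(\Omega)$, then $\Pi_\Lambda\phi\to\phi-\av\phi$ in $C^2(\Ob)$, and so
$A(\Pi_\Lambda\phi)\to A(\phi)$. It is therefore enough to show that the measures
$(1+A(\phi))\,dx$, with $\phi\in C_c^\infty(\Omega)$, are weakly-$*$ dense among the nonnegative
measures of mass $|\Omega|$. For this we only need to approximate a measure
$\sum_{j=1}^km_j\delta_{y_j}$ with $y_j\in\Omega$, $m_j>0$ and $\sum_jm_j=|\Omega|$.

Let $\eta>0$. By Vitali's theorem, there are disjoint closed balls
$B_1,\dots,B_n\subset\Omega$, each of volume less than $\eta$, which cover $\Omega$ up to a set
of volume less than $\eta$. We divide them into $k$ groups so that the volume of the
$j$-th group differs from $m_j$ by at most $2\eta$. For each ball $B_i$ of the $j$-th group
we choose a point $z_i\in\Omega$ with $|z_i-y_j|<\eta$, in such a way that these points and
the centers of the balls are all distinct.

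Since $N\ge2$, removing finitely many points does not disconnect $\Omega$. We can thus
move the centers to the points $z_i$ one at a time, by flows supported in thin
neighborhoods of arcs that avoid all the other points. This gives a diffeomorphism
$\Theta$ of $\Omega$ which sends the center of $B_i$ to $z_i$ and is the identity outside a
compact set of volume less than $\eta$. Outside this set $\Theta(B_i)$ and $B_i$ coincide.
Hence $\sum_i\big||\Theta(B_i)|-|B_i|\big|\le2\eta$.

Let $\phi_0$ be smooth, zero outside the balls and positive in their interiors, where
its only critical points are the centers. Put $\phi=\phi_0\circ\Theta^{-1}$. A trajectory
of $\nabla\phi$ that starts in the interior of $\Theta(B_i)$ stays in a compact subset of this
interior, because $\phi$ increases along it. So it converges to the only critical point
there, which is $z_i$. All other points are fixed by the flow. Now
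$(1+A(\theta\phi))\,dx$ is the image of Lebesgue measure under this flow at time $\theta$. As
$\theta\to\infty$, it converges to $\sum_i|\Theta(B_i)|\,\delta_{z_i}$ plus a measure of mass at
most $2\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Generation of modes near a homogeneous state}\label{sec:modes}

\subsection{Reachable directions}

Throughout this section $\cZ$ is a fixed set of admissible states. For $T\ge0$, let
$\cR_T$ be the set of all limits in $\X$ of sequences $\Phi_{\chi_k}(w_k)$, where
$w_k\in\cZ$ and the durations of the schedules $\chi_k$ tend to $T$. The set $\cR_T$ is
closed, and $\cZ\subset\cR_0$. Let $\cC_T$ be the set of all limits in $\X$ of sequences
$w_k/\delta_k$, where $w_k\in\cR_T$ and $\delta_k\to0^+$. It is a closed cone. By
Lemma~\ref{lem:flow}, for every schedule $\chi$ of duration $t$,
\begin{equation}\label{eq:inv}
\Phi_\chi(w)\in\cR_{T+t}\ \mbox{ if }w\in\cR_T\mbox{ and }\Phi_\chi(w)\mbox{ exists},
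\qquad\Phi_\chi'(0)\,\cC_T\subset\cC_{T+t}.
\end{equation}
The object that we want to determine is
\[
\cW=\{\psi\in V:\ (\psi,0)\in\cC_T\mbox{ for every }T>0\}.
\]
Its intersection with each $V_\Lambda$ is closed. We do not know a priori that it is a
linear space.

\begin{lemma}\label{lem:amplify}
Let $(a_k,b_k)\in\cR_T\cap\Y$ and $\delta_k\to0^+$. Suppose that $a_k\to0$ uniformly and
$b_k/\delta_k\to\phi$ in $W^{3,p}$. Then $(A(\phi),0)\in\cR_T$ and $(-\Delta\phi,0)\in\cC_T$.
\end{lemma}

\begin{proof}
Let $\theta>0$. By Lemma~\ref{lem:transport}, \eqref{eq:inv} and a diagonal argument,
$(\mathcal T_{\theta b_k/\delta_k}a_k,b_k)\in\cR_T$ for large $k$. Letting $k\to\infty$, we get
$(A(\theta\phi),0)\in\cR_T$. Take $\theta=1$ for the first assertion. For the second, divide by
$\theta$ and let $\theta\to0$.
\end{proof}

Observe that $a_k$ is allowed to be much larger than $\delta_k$. This will let us isolate
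terms of second order.

\begin{lemma}\label{lem:filter}
Let $\xi=(\xi_1,\xi_2)\in\cC_T$, $i\in\{1,2\}$ and
$\psi=\sum_{\lambda\le\Lambda}c_\lambda P_\lambda\xi_i$, with arbitrary $\Lambda$ and $c_\lambda\in\R$. Then,
for every $T'>T$,
\[
(\psi,0)\in\cC_{T'},\qquad(0,\psi)\in\cC_{T'},\qquad(A(\psi),0)\in\cR_{T'} .
\]
\end{lemma}

\begin{proof}
Put $t=(T'-T)/2$. Let $\chi$ be given by Lemma~\ref{lem:linear} with
$M_\lambda=\operatorname{diag}(4,1/4)$ for $\lambda\le\Lambda$. Let $\chi_n$ consist of $n$
consecutive copies of $\chi$, rescaled to total duration $t$. By \eqref{eq:rescale},
$M_{\chi_n}(\lambda)=\operatorname{diag}(4^n,4^{-n})$ for $\lambda\le\Lambda$, while
$|M_{\chi_n}(\lambda)|\le Cn2^n\sqrt\lambda$ for $\lambda>\Lambda$. Hence
\[
4^{-n}\Phi_{\chi_n}'(0)\,\xi\longrightarrow(e^{t\Delta}\Pi_\Lambda\xi_1,0)\quad\mbox{in }\X,
\]
and this limit belongs to $\cC_{T+t}$. Using $\operatorname{diag}(1/4,4)$, we also get
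$(0,e^{t\Delta}\Pi_\Lambda\xi_2)\in\cC_{T+t}$.

These two elements have no modes above $\Lambda$. We apply to them a second schedule from
Lemma~\ref{lem:linear}, rescaled to duration $t$, with matrices $M_\lambda$ that are all
diagonal or all antidiagonal. In this way each mode can be multiplied by any nonzero
number, and the result can be placed in either component. In the antidiagonal case
the rescaling introduces a common positive factor, which is irrelevant in a cone. This
proves the first two assertions when all $c_\lambda\ne0$. The general case follows because
$\cC_{T'}$ is closed.

By what we have just proved, $(0,e^{-t\Delta}\psi)\in\cC_{T+t}$. Write it as
$\lim w_k/\delta_k$ with $w_k\in\cR_{T+t}$. Then $S_tw_k\in\cR_{T'}$, and
$S_tw_k/\delta_k\to(0,\psi)$ in $\Y$ by Lemma~\ref{lem:flow}. The last assertion now follows
from Lemma~\ref{lem:amplify}.
\end{proof}

\begin{proposition}\label{prop:conclude}
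Let $u_d\in\cU_m$ and $T,\eps>0$, and let $\psi\in V$ be given by Lemma~\ref{lem:density}. If
$\psi\in\cW$, then $\cZ$ contains a $(T,u_d,\eps)$-good state.
\end{proposition}

\begin{proof}
Let $t$ be as in Lemma~\ref{lem:density}. By Lemma~\ref{lem:filter}, there are
$w_k\in\cZ$ and schedules $\chi_k$ of durations $T_k\to T-t$ such that
$(a_k,b_k)=\Phi_{\chi_k}(w_k)\to(A(\psi),0)$. Extend $\chi_k$ by zero up to time $T$. The
solution exists by Lemma~\ref{lem:free}, and its first component at time $T$ is
$e^{(T-T_k)\Delta}a_k$. This converges uniformly to $e^{t\Delta}A(\psi)$.
\end{proof}

\subsection{The quadratic interaction}

Fix $\Lambda$. For $\psi\in V_\Lambda$ put $J(\psi)=\big(A((-\Delta)^{-1}\psi),0\big)$, so that
$J'(0)\psi=(\psi,0)$. For a schedule $\chi$ of duration $t$, let $F_\chi(\psi)$ be the second
component of $\Phi_\chi(J(\psi))$. Near $\psi=0$ this is a smooth function of $(\psi,\chi)$ with
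values in $W^{3,p}$. Its derivative $F_\chi'(0)$ acts on $E_\gamma$ as multiplication by
\[
d_\gamma(\chi)=e^{-\gamma t}M_\chi(\gamma)_{21}.
\]

To compute the second derivative, let $\varphi_1\in E_\lambda$ and $\varphi_2\in E_\mu$, with
$\lambda,\mu\le\Lambda$. Consider the solution of \eqref{eq:R} that starts at
$J(h_1\varphi_1+h_2\varphi_2)$. At $h_1=h_2=0$, its derivative with respect to $h_i$ is
$(\alpha_i\varphi_i,\beta_i\varphi_i)$. By \eqref{eq:product}, \eqref{eq:Gexp} and
\eqref{eq:Aexp}, the projection onto $E_\nu\times E_\nu$ of its mixed second derivative is
$(\alpha_3,\beta_3)P_\nu(\varphi_1\varphi_2)$. The scalar functions $\alpha_i,\beta_i$ solve the
following system with $\tau=1$:
\begin{equation}\label{eq:triad}
\left\{\begin{array}{ll}
\alpha_1'=\lambda\chi\beta_1-\tau\lambda\alpha_1, &\beta_1'=-\alpha_1-\tau\lambda\beta_1,\\[2pt]
\alpha_2'=\mu\chi\beta_2-\tau\mu\alpha_2, &\beta_2'=-\alpha_2-\tau\mu\beta_2,\\[2pt]
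\multicolumn{2}{l}{\alpha_3'=\chi\,(\nu\beta_3+c_1\alpha_1\beta_2+c_2\beta_1\alpha_2)-\tau\nu\alpha_3,}\\[2pt]
\multicolumn{2}{l}{\beta_3'=-\alpha_3-(s-1)\alpha_1\alpha_2-\tau\nu\beta_3-\tau m_*(\alpha_1\beta_2+\beta_1\alpha_2).}
\end{array}\right.
\end{equation}
Here $c_1=(\nu+\mu-\lambda)/2$ and $c_2=(\nu+\lambda-\mu)/2$. Writing $y_i=(\alpha_i,\beta_i)$, the
initial values are
\begin{equation}\label{eq:triad0}
y_1=y_2=(1,0),\qquad y_3=\Big(\frac{c_1}{2\mu}+\frac{c_2}{2\lambda},\,0\Big).
\end{equation}
In particular, there is a number $k_{\lambda\mu\nu}(\chi)$ such that
\begin{equation}\label{eq:k}
P_\nu F_\chi''(0)[\varphi_1,\varphi_2]=k_{\lambda\mu\nu}(\chi)\,P_\nu(\varphi_1\varphi_2)
\qquad\mbox{for all }\varphi_1\in E_\lambda,\ \varphi_2\in E_\mu .
\end{equation}
If we use the schedule $\chi^\tau$, and divide the time and the three functions $\beta_i$ by
$\tau$, we obtain exactly \eqref{eq:triad}--\eqref{eq:triad0} with the schedule $\chi$ and the
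parameter $\tau$.

\begin{lemma}\label{lem:nonzero}
Let $\lambda,\mu,\nu\le\Lambda$ with $\nu\notin\{\lambda,\mu\}$; the case $\lambda=\mu$ is allowed. There are
positive schedules $\chi$ of arbitrarily short duration such that
$k_{\lambda\mu\nu}(\chi)\ne0$, $d_\lambda(\chi)=d_\mu(\chi)=0$, and $d_\gamma(\chi)\ne0$ for all other
$\gamma\le\Lambda$.
\end{lemma}

\begin{proof}
We work with \eqref{eq:triad} for $\tau=0$. It suffices to find a positive schedule $\chi$
for which the final value of $\beta_3$ is nonzero and for which, among the
$\gamma\le\Lambda$, the entry $M_\chi(\gamma)_{21}$ vanishes exactly when $\gamma\in\{\lambda,\mu\}$. Indeed, by
continuity in $\tau$ and by \eqref{eq:rescale}, $\chi^\tau$ then has the required properties
for all small $\tau$.

For $\tau=0$, a schedule $\chi$ acts on arbitrary initial values by
\[
(y_1,y_2,y_3)\longmapsto\big(M_\chi(\lambda)y_1,\ M_\chi(\mu)y_2,\ M_\chi(\nu)y_3+K_\chi(y_1,y_2)\big),
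\]
where $K_\chi:\R^2\times\R^2\to\R^2$ is bilinear, and symmetric if $\lambda=\mu$.

\smallskip
\noindent\textbf{Step 1: There is no invariant bilinear graph.}
Suppose that $\{y_3=K(y_1,y_2)\}$, with $K=(K_1,K_2)$ bilinear, is invariant under all
constant positive schedules. Let $k_0$ be the coefficient of $\alpha_1\alpha_2$ in $K_1$, and
let $k_1,k_2$ be the coefficients of $\alpha_1\beta_2$ and $\beta_1\alpha_2$ in $K_2$. We insert
$y_3=K(y_1,y_2)$ in \eqref{eq:triad}. We compare the coefficients of $\chi\alpha_1\beta_2$ and
$\chi\beta_1\alpha_2$ in the equation for $\alpha_3$, and those of $\alpha_1\alpha_2$ and
$\chi\beta_1\beta_2$ in the equation for $\beta_3$. This gives
\[
\mu k_0-\nu k_1=c_1,\qquad\lambda k_0-\nu k_2=c_2,\qquad k_1+k_2-k_0=s-1,\qquad\lambda k_1+\mu k_2=0 .
\]
Multiply the first three equations by $c_1/\mu$, $c_2/\lambda$ and $\nu$, and add them. Since
$c_1+c_2=\nu$ and $\mu-c_1=\lambda-c_2$, we obtain
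\[
\frac{c_1^2}{\mu}+\frac{c_2^2}{\lambda}+(s-1)\nu=\frac{\nu(\mu-c_1)}{\lambda\mu}\,(\lambda k_1+\mu k_2)=0 .
\]
This is impossible, because $s\ge1$ and $c_1+c_2>0$.

\smallskip
\noindent\textbf{Step 2: Two schedules that differ only at second order.}
By Lemma~\ref{lem:linear}, there is $\chi_0$ with $M_{\chi_0}(\nu)=-\mathrm{Id}$ and
$M_{\chi_0}(\gamma)=\mathrm{Id}$ for all other $\gamma\le\Lambda$. Given $\chi_1$, let $\chi'$ be
$\chi_0$ followed by $\chi_1$, and let $\chi''$ be $\chi_1$ followed by $\chi_0$. Then
$M_{\chi'}(\gamma)=M_{\chi''}(\gamma)$ for all $\gamma\le\Lambda$, and
\[
(K_{\chi'}-K_{\chi''})(y_1,y_2)=M_{\chi_1}(\nu)K_{\chi_0}(y_1,y_2)+2K_{\chi_1}(y_1,y_2)
-K_{\chi_0}\big(M_{\chi_1}(\lambda)y_1,M_{\chi_1}(\mu)y_2\big).
\]
This vanishes identically if and only if $\chi_1$ preserves the graph of
$\frac12K_{\chi_0}$. By Step~1, we can choose a constant positive $\chi_1$ and nonzero
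vectors $\bar y_1,\bar y_2$ such that
$\eta=(K_{\chi'}-K_{\chi''})(\bar y_1,\bar y_2)\neq0$. If $\lambda=\mu$, symmetry allows us to
take $\bar y_1=\bar y_2$.

\smallskip
\noindent\textbf{Step 3: Conclusion.}
By Lemma~\ref{lem:linear}, there is $\chi_-$ such that $M_{\chi_-}(\lambda)$ and
$M_{\chi_-}(\mu)$ send $(1,0)$ to $\bar y_1$ and $\bar y_2$. For $\gamma\le\Lambda$, let
$z_\gamma\ne0$ be the image of $(1,0)$ under $M_{\chi'}(\gamma)M_{\chi_-}(\gamma)$. By the same lemma,
there is $\chi_+$ such that the second coordinate of $M_{\chi_+}(\gamma)z_\gamma$ vanishes exactly
when $\gamma\in\{\lambda,\mu\}$, and the second coordinate of $M_{\chi_+}(\nu)\eta$ is nonzero. The
concatenations $(\chi_-,\chi',\chi_+)$ and $(\chi_-,\chi'',\chi_+)$ both have the required
matrices. Starting from \eqref{eq:triad0}, their final values of $y_3$ differ by
$M_{\chi_+}(\nu)\eta$. Hence the final value of $\beta_3$ is nonzero for at least one of them.
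\end{proof}

\begin{proposition}\label{prop:shear}
Let $\psi\in\cW$, and write $\psi_\gamma=P_\gamma\psi$. If $\nu\notin\{\lambda,\mu\}$, then
\[
\psi+c\,P_\nu(\psi_\lambda\psi_\mu)\in\cW\qquad\mbox{for every }c\in\R .
\]
\end{proposition}

\begin{proof}
Choose $\Lambda\ge\lambda,\mu,\nu$ with $\psi\in V_\Lambda$. Let $T>0$, and let $\chi$ be given by
Lemma~\ref{lem:nonzero}, with duration $t<T/2$. For $\gamma\le\Lambda$ define
\[
\tilde d_\gamma=\frac{d}{dh}\,d_\gamma\big((1+h)\chi\big)\Big|_{h=0}\ \mbox{ if }\gamma\in\{\lambda,\mu\},
\qquad\tilde d_\gamma=d_\gamma(\chi)\ \mbox{ otherwise}.
\]
All these numbers are nonzero. Indeed, $M_{(1+h)\chi}(\gamma)_{21}=\beta(t)$, where
$\beta''+(1+h)\gamma\chi\beta=0$, $\beta(0)=0$ and $\beta'(0)=-1$. If $\gamma\in\{\lambda,\mu\}$ and $h=0$, then
$\beta(t)=0$, and the usual Wronskian identity gives
$\beta'(t)\,\partial_h\beta(t)=\gamma\int_0^t\chi\beta^2>0$.

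Put $\psi^*=\sum_{\gamma\in\{\lambda,\mu\}}\psi_\gamma$. For $R>0$, $\ell\ne0$ and small $h>0$, let
\[
\psi^h=h\psi^*+h^2\ell\,\psi_\nu+h^2R\,(\psi-\psi^*-\psi_\nu),\qquad
(a_h,b_h)=\Phi_{(1+Rh)\chi}\big(J(\psi^h)\big).
\]
By Lemma~\ref{lem:filter}, $J(\psi^h)\in\cR_t$. Hence $(a_h,b_h)\in\cR_{2t}\cap\Y$. As
$h\to0$ we have $a_h\to0$ uniformly. In $b_h$ the term of order $h$ vanishes, because
$d_\lambda(\chi)=d_\mu(\chi)=0$. By Taylor's formula,
\[
\frac{b_h}{h^2}\longrightarrow\phi_R:=R\sum_{\gamma\le\Lambda,\ \gamma\ne\nu}\tilde d_\gamma\psi_\gamma
+\ell\,\tilde d_\nu\psi_\nu+\tfrac12F_\chi''(0)[\psi^*,\psi^*]\qquad\mbox{in }W^{3,p}.
\]
Lemma~\ref{lem:amplify} gives $(-\Delta\phi_R,0)\in\cC_{2t}$. We apply
Lemma~\ref{lem:filter} with $c_\nu=(\nu\ell\tilde d_\nu)^{-1}$ and
$c_\gamma=(\gamma R\tilde d_\gamma)^{-1}$ for the other $\gamma\le\Lambda$, and then let $R\to\infty$. Since
$\ell\neq0$ is arbitrary, we conclude that
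\begin{equation}\label{eq:shear}
\big(\psi+c'P_\nu F_\chi''(0)[\psi^*,\psi^*],\,0\big)\in\cC_T\qquad\mbox{for every }c'\in\R .
\end{equation}

If $\lambda=\mu$, the proposition follows from \eqref{eq:shear} and \eqref{eq:k}, since
$k_{\lambda\lambda\nu}(\chi)\ne0$ and $T$ is arbitrary. If $\lambda\ne\mu$, then
\[
P_\nu F_\chi''(0)[\psi^*,\psi^*]=2k_{\lambda\mu\nu}(\chi)P_\nu(\psi_\lambda\psi_\mu)+\zeta,\qquad
\zeta=k_{\lambda\lambda\nu}(\chi)P_\nu(\psi_\lambda^2)+k_{\mu\mu\nu}(\chi)P_\nu(\psi_\mu^2).
\]
Take $c'=c/(2k_{\lambda\mu\nu}(\chi))$. By the case already proved, $\psi-c'\zeta\in\cW$, and this
function has the same components in $E_\lambda$ and $E_\mu$ as $\psi$. Applying
\eqref{eq:shear} to it, we get $(\psi+cP_\nu(\psi_\lambda\psi_\mu),0)\in\cC_T$.
\end{proof}

\subsection{Saturation}

\begin{proposition}\label{prop:sat}
\leavevmode
\begin{enumerate}
\item If $\Omega$ is irreducible and $\cC_0$ contains a nonzero element, then $\cW=V$.
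\item For every $\Omega$ and $\Lambda$ there are $\Lambda'>\Lambda$ and a nonzero polynomial
$D_\Lambda$ on $V_{\Lambda'}$, both independent of $\cZ$, with the following property. If
$\psi\in\cW\cap V_{\Lambda'}$ and $D_\Lambda(\psi)\ne0$, then $V_\Lambda\subset\cW$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. By Lemma~\ref{lem:filter}, $\R e_k\subset\cW$ for some $k$. Suppose that $I$ is finite and
$\operatorname{span}\{e_i:i\in I\}\subset\cW$. Let $i,j\in I$ and $l\notin I$ satisfy
$\int_\Omega e_ie_je_l\neq0$. By Proposition~\ref{prop:shear}, $\psi+\R e_l\subset\cW$ for every
$\psi$ in this span whose $i$-th and $j$-th coefficients are nonzero. By closedness, the
span corresponding to $I\cup\{l\}$ is contained in $\cW$. The indices that can be reached
from $k$ in finitely many such steps form a stable set, and any finite number of them
can be adjoined one after another. By irreducibility, $\cW=V$.

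2. Let $\nu\le\Lambda\le\Lambda_0$ and $0\ne e\in E_\nu$. The open set $\{e>0\}$ is not empty. Hence
there is a nonzero $g\in L^2$, supported in this set, which is orthogonal to the
constants and to $V_{\Lambda_0}$. Since $\int_\Omega e\,g^2>0$, there are $\lambda,\mu>\Lambda_0$ with
\[
\int_\Omega e\,(P_\lambda g)(P_\mu g)\,dx\ne0 .
\]
We use this repeatedly, for one $\nu\le\Lambda$ after another. At each step we take $e$
orthogonal to the functions $P_\nu((P_\lambda g)(P_\mu g))$ found so far for this $\nu$, and
$\Lambda_0$ at least as large as all the eigenvalues used so far. After finitely many steps
we have $\Lambda'$ and, for each $\nu\le\Lambda$, a list of $\dim E_\nu$ pairs $(\lambda,\mu)$ in
$(\Lambda,\Lambda']$. Different pairs have no eigenvalue in common. Therefore there is one
$\psi\in V_{\Lambda'}$ such that, for every $\nu\le\Lambda$, the functions $P_\nu(\psi_\lambda\psi_\mu)$ of
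the corresponding list form a basis of $E_\nu$.

For general $\psi\in V_{\Lambda'}$, let $D_\Lambda(\psi)$ be the product over $\nu\le\Lambda$ of the
determinants of these families. It is a nonzero polynomial. If $\psi\in\cW$ and
$D_\Lambda(\psi)\ne0$, repeated use of Proposition~\ref{prop:shear} gives
$\psi+V_\Lambda\subset\cW$, since the components above $\Lambda$ are never modified. Then
Lemma~\ref{lem:filter} gives $V_\Lambda\subset\cW$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}

If $\Omega$ is irreducible, let $\X_0=\X\setminus\{0\}$. Otherwise let $\X_0$ be the residual
set of $\xi\in\X$ such that $D_\Lambda(\Pi_{\Lambda'}\xi_1)\ne0$ for every $\Lambda$. Suppose that the
conclusion fails for some $\xi\in\X_0$ along a sequence $\delta_k\to0^+$. We may assume that
the corresponding data are positive. Let $\cZ$ be the set of their states, which are
$\delta_k(\xi_1/m,\ \xi_2/(m_*c))$. Then $(\xi_1/m,\xi_2/(m_*c))\in\cC_0$. By
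Lemma~\ref{lem:filter} and Proposition~\ref{prop:sat}, $\cW=V$ in both cases. By
Proposition~\ref{prop:conclude}, $\cZ$ contains a $(T,u_d,\eps)$-good state. In view of
Lemma~\ref{lem:good}, this is a contradiction. \fin

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:any}}\label{sec:long}

\subsection{Proof of Theorem \ref{thm:main}}

Let $w_0=(a_0,b_0)\ne0$ be the state of the data, and let $w(t)=S_tw_0$. By
Lemma~\ref{lem:free}, $w(t)\to0$. If $a_0\ne0$, the first component of $w(t)$ is
$e^{t\Delta}a_0$. If $a_0=0$, then $w(t)=(0,e^{t\Delta}b_0)$. In both cases there are $\Lambda$ and
$c>0$ such that
\begin{equation}\label{eq:lower}
\|w(t)\|_\X\ge ce^{-\Lambda t}\qquad\mbox{for all }t\ge0 .
\end{equation}

\noindent\textbf{Step 1: Compactness of the directions of $w(t)$.}
Let $\Pi=\Pi_\Lambda$ act on both components, and use on $\X$ the equivalent norm
$\|w\|=\max\{\|\Pi w\|_\X,\|w-\Pi w\|_\X\}$. The operator $L=S_h'(0)$ acts on
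$E_\gamma\times E_\gamma$ as
$e^{-\gamma h}\left(\begin{smallmatrix}1&0\\-h&1\end{smallmatrix}\right)$. Let $\Lambda'$ be the
eigenvalue that follows $\Lambda$, and put $\theta=e^{-(\Lambda+\Lambda')h/2}$. We fix $h$ so large
that $2\theta<e^{-\Lambda h}$ and
\[
\|L\xi\|\ge3\theta\|\xi\|\ \mbox{ if }\Pi\xi=\xi,\qquad\|L\xi\|\le\theta\|\xi\|\ \mbox{ if }\Pi\xi=0 .
\]
There is $t_0$ such that $\|w(t+h)-Lw(t)\|\le\theta\|w(t)\|$ for $t\ge t_0$. For such $t$,
\[
\|(\mathrm{Id}-\Pi)w(t+h)\|\le2\theta\|w(t)\|,\qquad
\|\Pi w(t+h)\|\ge3\theta\|\Pi w(t)\|-\theta\|w(t)\| .
\]
So, if $w(t)$ lies in the cone $\{w:\|w\|=\|\Pi w\|\}$, then $w(t+h)$ also does, and
$\|w(t+h)\|\ge2\theta\|w(t)\|$. On the other hand, let $t=t_1+nh$ with
$t_1\in[t_0,t_0+h)$, and suppose that $w(t)$ is outside the cone. Then so are
$w(t_1+jh)$ for $0\le j\le n$, and hence $\|w(t)\|\le C(2\theta)^n$. For large $n$ this
contradicts \eqref{eq:lower}. Thus $w(t)$ lies in the cone for all large $t$. By
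Lemma~\ref{lem:flow}, for all large $t$,
\[
\|w(t)\|_\Y\le C\|w(t-h)\|_\X\le C\|w(t)\|_\X .
\]

\noindent\textbf{Step 2: Conclusion.}
Suppose that the conclusion of the theorem fails for times $T_k\to\infty$. By
Lemma~\ref{lem:good}, no element of $\cZ=\{w(T_k-1)\}_k$ is $(1,u_d,\eps)$-good. By Step~1
and the compactness of the embedding $\Y\subset\X$, a subsequence of
$w(T_k-1)/\|w(T_k-1)\|_\X$ converges in $\X$. So $\cC_0$ contains a nonzero element, and
$\cW=V$ by Proposition~\ref{prop:sat}. This contradicts
Proposition~\ref{prop:conclude}. \fin

\subsection{Proof of Theorem \ref{thm:any}}

Under the zero schedule only the slowest modes survive in the limiting direction. We
now replace it by a periodic schedule that makes many modes decay at exactly the same
rate. Fix $\Lambda$, and let $\Lambda'$ and $D_\Lambda$ be as in Proposition~\ref{prop:sat}.

\smallskip
\noindent\textbf{Step 1: The periodic schedule.}
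Choose $h$ such that $r=3e^{-\lambda_1h}<1$. By Lemma~\ref{lem:linear} and
\eqref{eq:rescale}, there is a schedule $\chi$ of duration $h$ with
\[
e^{-\gamma h}M_\chi(\gamma)=\operatorname{diag}\big(r,\,e^{-2\gamma h}/r\big)\ \mbox{ for }\gamma\le\Lambda',
\qquad|M_\chi(\gamma)^n|\le C2^n\sqrt\gamma\ \mbox{ for }\gamma>\Lambda',\ n\ge1 .
\]
Write $\Phi=\Phi_\chi$, $L=\Phi'(0)$ and $\Pi(\xi_1,\xi_2)=(\Pi_{\Lambda'}\xi_1,0)$. Then
$\|r^{-n}L^n-\Pi\|\le C(2/3)^n$. For the equivalent norm $\sup_{n\ge0}r^{-n}\|L^nw\|_\X$ we
have $\|\Phi'(w)\|\le r+C\|w\|$ near $0$. Hence, on a small ball $U$ around $0$, the
iterates of $\Phi$ decay geometrically, and the chain rule gives
$\|(\Phi^n)'(w)\|\le Cr^n$ and $\|\Phi^n(w)\|\le Cr^n\|w\|$. With $\mathcal N=\Phi-L$ we have
$\Phi^n(w)=L^nw+\sum_{j<n}L^{n-1-j}\mathcal N(\Phi^jw)$. As in the classical construction
of Koenigs, it follows that
\[
H(w):=\lim_{n\to\infty}r^{-n}\Phi^n(w)=\Pi w+\sum_{j\ge0}r^{-j-1}\,\Pi\,\mathcal N(\Phi^jw)
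\]
exists on $U$. The series converges in $C^1(U)$, because $\mathcal N$ vanishes to second
order at $0$, and $H'(0)=\Pi$. We regard $H$ as a map into $V_{\Lambda'}$, and we shrink $U$
so that $H'(w)$ is onto for all $w\in U$.

\smallskip
\noindent\textbf{Step 2: The residual set.}
Let $\mathcal G_\Lambda$ be the set of data in $\cD_m$ whose state $w$ satisfies
\[
S_tw\in U\quad\mbox{and}\quad D_\Lambda\big(H(S_tw)\big)\ne0\qquad\mbox{for some }t>0 .
\]
This set is open. To prove that it is dense, it suffices to approximate strictly
positive data. Let $w$ be the state of such data, and choose $t$ with $S_tw\in U$. We
claim that $S_t'(w)$ has dense range in $\X$.

Let $\mathcal V(t,t')$ be the evolution operator of the linear equation in
\eqref{eq:Z}. Backward uniqueness holds for the Neumann heat equation with a bounded
potential \cite{LM}. Applying it to the adjoint equation, we see that
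$\mathcal V(t',0)W^{1,p}$ is dense in $L^2$ for $0<t'<t$. Moreover,
$\mathcal V(t,t')$ is bounded from $L^2$ to $W^{1,p}$, and $\mathcal V(t,t')g\to g$ in
$W^{1,p}$ as $t'\to t$, for every $g\in W^{1,p}$. Hence $\mathcal V(t,0)$ has dense range in
$W^{1,p}$. By \eqref{eq:Z},
\[
S_t'(w)(0,g)=\big(0,\ \av{Z(t)}^{-1}\,\pi\,\mathcal V(t,0)g\big),
\]
where $\pi$ is the projection along $Z(t)$ onto the functions of mean zero. Since
$\pi\mathcal V(t,0)Z(0)=0$ and $\av{Z(0)}=1$, the restriction $\av g=0$ does not reduce the
range. So the closure of the range of $S_t'(w)$ contains all the pairs $(0,b)\in\X$. The
first component of $S_t'(w)(g,0)$ is $e^{t\Delta}g$, and these functions are dense among
the continuous functions of mean zero. The claim follows.

Since $V_{\Lambda'}$ has finite dimension, $(H\circ S_t)'(w)$ is onto. The image under
$H\circ S_t$ of any neighborhood of $w$ therefore has interior points, and it meets
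$\{D_\Lambda\ne0\}$. Thus $\mathcal G_\Lambda$ is dense, and
$\mathcal G=\bigcap_\Lambda\mathcal G_\Lambda$ is residual.

\smallskip
\noindent\textbf{Step 3: Conclusion.}
Let $w$ be the state of data in $\mathcal G$. Given $u_d$ and $\eps$, let $\psi$ be given by
Lemma~\ref{lem:density} with $T=1$, and choose $\Lambda$ with $\psi\in V_\Lambda$. Let $t$ be as in
the definition of $\mathcal G_\Lambda$. Suppose that the conclusion fails for times
$T_k\to\infty$. Write $T_k-1=t+n_kh+t_k$ with $t_k\in[h,2h)$, and assume, passing to a
subsequence, that $t_k\to t_*$. By Lemma~\ref{lem:good}, none of the states
$w_k=S_{t_k}\Phi^{n_k}S_tw$ is $(1,u_d,\eps)$-good. Let $\cZ=\{w_k\}_k$. The sequence
$r^{-n_k}w_k$ converges to an element of $\cC_0$ whose first component is
$e^{t_*\Delta}H(S_tw)$. By Lemma~\ref{lem:filter}, $H(S_tw)\in\cW$. By
Proposition~\ref{prop:sat}, $\psi\in\cW$. This contradicts
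Proposition~\ref{prop:conclude}. \fin

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

Spectral conditions that hold for generic domains have been used in control theory
before; see \cite{PS}. For our condition the idea is to add to the boundary a very
small bump, which is detected by the high derivatives of an eigenfunction. We put
\[
G_{j,n}=\sum_{i=0}^n|D^ie_j|^2,
\]
where $|D^ie_j|^2$ is the sum of the squares of the $N^i$ partial derivatives of order $i$.

\begin{lemma}\label{lem:algebra}
Let $I$ be a stable set, and let $\cH$ be the closed span in $L^2$ of the constants and
of the $e_i$ with $i\in I$. Then $\cH\cap L^\infty$ is an algebra, and
$(G_{j,n}-c)_+\in\cH$ for all $j\in I$, $n\ge0$ and $c\in\R$.
\end{lemma}

\begin{proof}
By definition, $e_ie_j\in\cH$ for $i,j\in I$. Hence $e_i\cH\subset\cH$ for $i\in I$. If
$g\in\cH\cap L^\infty$, we thus have $ge_i\in\cH$ for all $i\in I$, and so $g\cH\subset\cH$. Therefore
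$\cH\cap L^\infty$ is an algebra. By the Weierstrass theorem, it is invariant under
composition with continuous real functions. It is also invariant under $e^{t\Delta}$.

Let $g\in\cH\cap C^\infty(\Ob)$. As $t\to0$, the functions $(e^{t\Delta}g-g)/t$ converge to
$\Delta g$ at every point of $\Omega$. Their truncations at the levels
$\pm\|\Delta g\|_{L^\infty}$ belong to $\cH$, so $\Delta g\in\cH$ by dominated convergence. Since
\[
|D^{i+1}e_j|^2=\tfrac12\Delta|D^ie_j|^2+\lambda_j|D^ie_j|^2,
\]
induction gives $G_{j,n}\in\cH$, and the lemma follows.
\end{proof}

\begin{remark}\label{rem:nec}
Suppose that $I$ is a nonempty stable set and $l\notin I$. If both components of
$(a,b)\in\X$ lie in $\cH$, then $G(a,b)\in\cH$ by the preceding proof. Also
$\int_\Omega(1+a)\nabla b\cdot\nabla e_l=0$, by \eqref{eq:product} and eigenfunction expansion.
So the fixed point iteration for \eqref{eq:R} stays in $\cH\times\cH$. For data in
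$\cH\times\cH$ we then have $\int_\Omega u(T)e_l=0$ for every control, and the conclusion of
Theorem~\ref{thm:main} fails. \fin
\end{remark}

We use two known results. First, for each $j$, the embeddings $\Theta$ for which the
$j$-th Neumann eigenvalue of $\Theta(\Omega)$ is simple form an open dense set
\cite[Chapter~6]{He}. This holds in the $C^k$ topology for every $k\ge3$, and hence in
$\mathcal E(\Omega)$. Second, if $y\in C^2(\Ob)$ solves $\Delta y+\lambda y=c$ with a constant
$c\ne0$, and $y=|\nabla y|=0$ on an open part of $\Gamma$, then that part is real analytic
\cite{KN}. We also recall that an eigenfunction cannot have zero Cauchy data on an open
part of $\Gamma$: its extension by zero across that part would be analytic.

For $j,l\ge1$, let $\mathcal O_{jl}$ be the set of $\Theta\in\mathcal E(\Omega)$ such that, in the
domain $\Theta(\Omega)$, the eigenvalues $\lambda_j$ and $\lambda_l$ are simple and
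\begin{equation}\label{eq:Ojl}
\int(G_{j,n}-c)_+\,e_l\,dx\ne0\qquad\mbox{for some }n\mbox{ and }c .
\end{equation}
By Lemma~\ref{lem:algebra}, \eqref{eq:Ojl} forces every stable set that contains $j$ to
contain $l$. So $\Theta(\Omega)$ is irreducible whenever $\Theta\in\bigcap_{j,l}\mathcal O_{jl}$.
Simple eigenfunctions, pulled back to $\Omega$, depend continuously on $\Theta$ in every $C^n$
norm, up to sign. Hence $\mathcal O_{jl}$ is open. It remains to prove that it is dense.

Start from any embedding, and call its image $\Omega$ again. After an arbitrarily small
perturbation we may assume that $\lambda_j$ and $\lambda_l$ are simple and that some component
$\Gamma_0$ of $\Gamma$ is not analytic. Then $\nabla e_j\not\equiv0$ on $\Gamma_0$. Otherwise $e_j$
would be equal to a constant $c_0$ on $\Gamma_0$, necessarily nonzero, and the result of
\cite{KN} applied to $e_j-c_0$ would make $\Gamma_0$ analytic. Since $e_l$ does not vanish on
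any open part of $\Gamma$, there is a boundary point where $\nabla e_j\ne0$ and $e_l\ne0$. At
this point $\nabla e_j$ is tangent to $\Gamma$. We choose Cartesian coordinates
$x=(x',x_N)$ in which this point is the origin, $\Gamma$ is locally a graph $x_N=h(x')$, and
$\partial_1e_j(0)\ne0$.

Let $n\ge4$, and let $\vartheta\in C_c^\infty(\R^N)$ be equal to $x_1^n$ near $0$. Define
\[
\Theta_\eps(x)=\big(x',\ x_N+\eps^{\,n-1/2}\,\vartheta(x/\eps)\big),\qquad\Omega_\eps=\Theta_\eps(\Omega).
\]
As $\eps\to0$, $\Theta_\eps$ tends to the identity in $C^{n-1}$. So, for small $\eps$, the
$j$-th and $l$-th eigenvalues of $\Omega_\eps$ are simple. With a suitable choice of signs,
the eigenfunctions $e_j^\eps$ and $e_l^\eps$, composed with $\Theta_\eps$, converge in
$C^1(\Ob)$ to $e_j$ and $e_l$. Near the origin, the boundary of $\Omega_\eps$ is the graph of
$h_\eps=h+\eps^{-1/2}x_1^n$, and the Neumann condition reads
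\[
\big(\partial_Ne_j^\eps-\nabla_{x'}h_\eps\cdot\nabla_{x'}e_j^\eps\big)\big(x',h_\eps(x')\big)=0 .
\]
We apply $\partial_1^{\,n-1}$ at $x'=0$. Among the derivatives of $h_\eps$ at $0$ of order at most
$n$, only $\partial_1^nh_\eps(0)=\partial_1^nh(0)+n!\,\eps^{-1/2}$ depends on $\eps$. Therefore
\[
\eps^{-1/2}\,|\partial_1e_j^\eps(0)|\le C\,G_{j,n}^\eps(0)^{1/2},
\]
and $G_{j,n}^\eps(0)\to\infty$.

Fix a ball $B$ centered at the origin, so small that $e_l^\eps$ has a fixed strict sign
in $B\cap\Omega_\eps$ for all small $\eps$. The domain is modified only in a ball of radius
$O(\eps)$. Hence local elliptic estimates give $G_{j,n}^\eps\le c$ in
$\Omega_\eps\setminus B$, with $c$ independent of $\eps$. For small $\eps$, the function
$(G_{j,n}^\eps-c)_+$ is thus nonzero and vanishes outside $B$, and \eqref{eq:Ojl} holds in
$\Omega_\eps$. Since $n$ can be taken arbitrarily large, $\mathcal O_{jl}$ is dense in
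$\mathcal E(\Omega)$. \fin

\appendix
\section{Controllability of a family of linear oscillators}\label{app}

Here we prove Lemma~\ref{lem:linear}.

\smallskip
\noindent\textbf{Step 1: Change of variables.}
Let $g$ be a real piecewise continuous function on $[0,L]$. We define a positive
schedule, parametrized by $\sigma\in[0,L]$, by
\[
W(\sigma)=\exp\int_0^\sigma g,\qquad t(\sigma)=\int_0^\sigma W^2,\qquad\chi(t(\sigma))=W(\sigma)^{-4}.
\]
For a solution of \eqref{eq:osc}, put $\omega=\sqrt\lambda$ and $\zeta=W\alpha+i\omega\beta/W$. A direct
computation gives $d\zeta/d\sigma=-i\omega\zeta+g\bar\zeta$. Hence $\eta=e^{i\omega\sigma}\zeta$ satisfies
\begin{equation}\label{eq:eta}
\frac{d\eta}{d\sigma}=g(\sigma)\,e^{2i\omega\sigma}\,\bar\eta .
\end{equation}

\noindent\textbf{Step 2: Averaging.}
Given step functions $c_\mu:[0,1]\to\mathbb C$ for $\mu\le\Lambda$, we take
\[
g(\sigma)=\frac2L\operatorname{Re}\sum_{\mu\le\Lambda}c_\mu(\sigma/L)\,e^{-2i\sqrt\mu\,\sigma},
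\]
and we set $c_\lambda=0$ for $\lambda>\Lambda$. Then
$g(\sigma)e^{2i\omega\sigma}=L^{-1}c_\lambda(\sigma/L)+\varrho_\lambda(\sigma)$, where $\varrho_\lambda$ collects the
terms with nonzero frequencies $2(\sqrt\lambda\pm\sqrt\mu)$. As $\Sigma$ is discrete and $\mu$ takes
finitely many values, these frequencies are bounded away from zero, uniformly in
$\lambda\in\Sigma$. Thus $\varrho_\lambda$ and $\int_0^\sigma\varrho_\lambda$ are $O(1/L)$, uniformly in $\lambda$
and $\sigma$. Likewise, $W(L)=1+O(1/L)$.

If $|\eta(0)|=1$, then \eqref{eq:eta} gives $|\eta|\le C$ and $|d\eta/d\sigma|\le C/L$.
Integrating by parts, we get $\int_0^\sigma\varrho_\lambda\bar\eta=O(1/L)$. Let $R(c)\in SL_2(\R)$ be
the fundamental matrix at time $1$ of $\eta'=c\,\bar\eta$, where $\mathbb C$ is identified with
$\R^2$. By Gronwall's lemma, in the coordinate $\alpha+i\omega\beta$,
\begin{equation}\label{eq:avg}
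M_\chi(\lambda)=e^{-i\omega L}R(c_\lambda)+O(1/L).
\end{equation}
The error is uniform in $\lambda\in\Sigma$, and also for step functions that are uniformly
bounded and have a fixed number of steps. For $\lambda>\Lambda$ and large $L$, \eqref{eq:avg}
gives the required bound by $2$. By Dirichlet's simultaneous approximation theorem,
there is a sequence $L\to\infty$ along which $e^{-i\omega L}\to1$ for all $\lambda\le\Lambda$. We
use only these values of $L$.

\smallskip
\noindent\textbf{Step 3: Exact matching.}
We express each $M_\lambda$ in the coordinate $\alpha+i\omega\beta$. The maps
$\eta\mapsto c\bar\eta$, with $c\in\mathbb C$, form the space $\mathfrak p$ of symmetric matrices
of trace zero. This space generates the Lie algebra $\mathfrak{sl}_2(\R)$. Hence every
element of $SL_2(\R)$ is a finite product of exponentials of elements of $\mathfrak p$,
that is, it equals $R(c)$ for some step function $c$. Let
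$Q=\operatorname{diag}(2,1/2)\in\exp\mathfrak p$. Since
$\mathfrak p+Q\mathfrak pQ^{-1}=\mathfrak{sl}_2(\R)$, the map
\[
\mathfrak p\times\mathfrak p\ni(Z_1,Z_2)\longmapsto e^{Z_1}Q\,e^{Z_2}Q^{-1}M_\lambda\in SL_2(\R)
\]
is a submersion at $0$. Let $n$ be the number of eigenvalues $\lambda\le\Lambda$. We obtain step
functions $c_\lambda^z$, with fixed partitions and with values depending smoothly on $z$ in a
closed ball $\overline B\subset\R^{3n}$, such that $z\mapsto(R(c_\lambda^z))_{\lambda\le\Lambda}$ is a
diffeomorphism of $\overline B$ onto a neighborhood of $(M_\lambda)_{\lambda\le\Lambda}$ in
$SL_2(\R)^n$. By \eqref{eq:avg}, the corresponding continuous maps
$z\mapsto(M_\chi(\lambda))_{\lambda\le\Lambda}\in SL_2(\R)^n$ converge uniformly to this diffeomorphism as
$L\to\infty$. By Brouwer's theorem, for large $L$ they take the value
$(M_\lambda)_{\lambda\le\Lambda}$. \fin

\end{document}
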